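# Undamped Fisher SAM: Boole Transformations and Cauchy Noise from Deterministic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher SAM probes the loss on an ellipsoid defined by the Fisher information, which it approximates by the squared gradient plus a damping constant. We ask what this algorithm does on a convex quadratic when the damping is small. With the exact Fisher information, as with Euclidean SAM, the iterates approach the minimiser as the learning rate tends to zero. With the squared gradient they do not. For every positive definite Hessian, we prove that the deterministic full-batch iterates, started from any density, converge to a Markov jump process. This process has Cauchy tails, and its typical distance from the minimiser stays bounded below. We also locate the damping threshold: at learning rate $\alpha$, the jump process appears if the damping is $\eta\ll\alpha^2$, and convergence is restored if $\eta\gg\alpha^2$. The proof rests on the fact that the undamped update, although singular, maps band-limited densities to band-limited densities.

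## 1. Introduction

Much of our understanding of an optimiser comes from two simplifications: replacing the loss by a quadratic, and letting the learning rate tend to zero. For sharpness-aware minimisation (SAM) (Foret et al., 2021) the outcome is well known. On a convex quadratic with a simple top eigenvalue, SAM settles into a two-cycle whose amplitude vanishes with the learning rate (Bartlett et al., 2023; Wen et al., 2023). The theory of its preference for flat minima starts from this cycle.

Fisher SAM (Kim et al., 2022) replaces SAM's ball by a Fisher ellipsoid. To keep the cost low, it uses the *gradient magnitude approximation*, in which the Fisher matrix is replaced by the diagonal matrix of squared gradient entries. A small constant is added before inversion. The available convergence theory needs this inverse to be bounded (Zhang et al., 2025), and so gives nothing as the constant tends to zero. What takes the place of SAM's two-cycle in that regime?

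The answer is heavy-tailed noise that no reduction of the learning rate removes. Without damping, the perturbation is the entrywise *reciprocal* of the gradient. It drives the iterate towards the hyperplanes on which a partial derivative vanishes, and close to them it throws the iterate far away. A throw of unit length requires coming within distance about $\alpha$ of a hyperplane, and one unit of time contains $1/\alpha$ steps. The two effects balance as $\alpha\to0$.

Our contributions hold in every dimension and for every positive definite Hessian:

1. We identify the small-step limit of Fisher SAM as an explicit Markov jump process, with convergence of the laws in total variation (Theorem 3.1).
2. We show that the limit acquires an infinite mean in finite time. Its long-run laws have tails of order exactly $1/r$, with explicit constants (Theorem 3.2).
3. We prove that $\eta\asymp\alpha^2$ is the threshold between this behaviour and convergence (Theorems 3.1 and 3.3).

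For diagonal Hessians we also give the equilibrium in closed form (Proposition 3.4).

## 2. Background

Let $l(\theta)=\frac12\theta^\top H\theta$ on $\mathbb R^k$, where $H$ is positive definite with extreme eigenvalues $\lambda_-\le\lambda_+$. Up to a shift and a constant, this is the negative log-likelihood of linear regression with unit Gaussian noise. Its Fisher information is $H$. Given a matrix $F$, a radius $\gamma>0$ and the gradient $g=H\theta$, Fisher SAM makes the update

$$\theta^+=\theta-\alpha\nabla l(\theta+\epsilon),\qquad \epsilon=\gamma\frac{F^{-1}g}{\sqrt{g^\top F^{-1}g}}.\tag{1}$$

**Exact Fisher.** Take $F=H$ and $\alpha\lambda_+\le1$, and write $\|\theta\|_H^2=2l(\theta)$. The update multiplies the eigencomponent with eigenvalue $\lambda$ by $1-\alpha\lambda(1+\gamma/\|\theta\|_H)$. Hence $\|\theta^+\|_H\le\max\{(1-\alpha\lambda_-)\|\theta\|_H,\alpha\lambda_+\gamma\}$, and the iterates end within $O(\alpha)$ of the minimiser.

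**Gradient magnitude approximation.** On the full batch, Algorithm 1 of Kim et al. takes $F=\mathrm{Diag}(g)^2+\eta I$. Then

$$\epsilon_j=\gamma\,\frac{g_j}{g_j^2+\eta}\Big(\sum_i\frac{g_i^2}{g_i^2+\eta}\Big)^{-1/2},\tag{2}$$

with $\epsilon=0$ if $g=0$. From now on, $\theta_n$ denotes the iterates of (1) with this choice.

For $\eta=0$, (2) becomes $\epsilon_j=\rho/g_j$, where $\rho=\gamma/\sqrt k$. Let $\nu_j$ be the $j$-th column of $H$ scaled to unit length, and put $s_j=\nu_j^\top\theta$. The undamped update is

$$T\theta=A\theta-\alpha\rho\sum_{j=1}^k\frac{\nu_j}{s_j},\qquad A=I-\alpha H.\tag{3}$$

We call $W_j=\{s_j=0\}$ a *wall*, and write $\Pi_j\theta=\theta-s_j\nu_j$ for the projection onto it. If $\alpha\lambda_+<1$, the Jacobian of $T$ is positive definite off the walls. Thus $T$ maps densities to densities, and almost every orbit is defined forever.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for both the $L^1$ norm and the total variation norm. A function is *band-limited* if its Fourier transform has compact support.

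## 3. Main Results: Fisher SAM as a Jump Process

Throughout, $H$ and $\gamma$ are fixed. The only randomness is in $\theta_0$.

**Theorem 3.1 (Small-step limit).** *There is a strongly continuous linear semigroup $(S_t)_{t\ge0}$ on $L^1(\mathbb R^k)$, mapping densities to densities, with the following property. Let $\theta_0$ have any density $p_0$. If $\alpha\to0$ and $0\le\eta=o(\alpha^2)$, then for every $\tau<\infty$,*

$$\max_{n\le\tau/\alpha}\big\|\mathrm{Law}(\theta_n)-S_{n\alpha}p_0\big\|_1\to0.$$

*For band-limited $p_0$, the density $p_t=S_tp_0$ is the unique solution, in the sense of (9) below, of*

$$\partial_tp+\nabla\cdot(bp)=\rho\sum_j\frac{p(\Pi_j\theta)}{s_j^2},\qquad b(\theta)=-H\theta-\rho\sum_j\frac{\nu_j}{s_j}.\tag{4}$$

**Remark.** The left side of (4) is transport along $\dot\theta=b(\theta)$, the differential equation that (3) formally discretises. The right side is missed by that formal limit. It describes jumps from a point $y$ of wall $j$ to $y+s\nu_j$, with the Cauchy intensity $\rho\,ds/s^2$. Since the theorem holds for every density, it can be applied again after conditioning. The finite-dimensional laws therefore converge to those of the Markov process with transition operators $S_t$.

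*Proof (sketch).* An exact Fourier formula shows that one undamped step enlarges the bandwidth of a density by a factor of at most $(1-\alpha\lambda_+)^{-1}$. Band-limited densities thus remain uniformly smooth for $\tau/\alpha$ steps, which justifies an expansion in $\alpha$. On such densities, damping changes each step by $O(\sqrt\eta)$ in total variation. The full proof is in Appendix A. ∎

Next we describe the limit. Put

$$\Phi_-=\frac1\pi\sqrt{\rho k\lambda_-},\qquad\Phi_+=\frac1\pi\sqrt{\rho k\operatorname{tr}H}.$$

**Theorem 3.2 (Cauchy tails).** *Let $p_0$ be any density and $p_t=S_tp_0$.*

*(a) If $p_0$ gives positive mass to $\{|\theta|^2<2\rho kt\}$, then $\int|\theta|\,p_t=\infty$.*

*(b) The averages $\bar p_\tau=\frac1\tau\int_0^\tau p_t\,dt$ are tight as $\tau\to\infty$. Every weak limit point $\mu$ satisfies*

$$\mu(|\theta|\le r)\le2r\sqrt{\operatorname{tr}H/(\rho k)}\quad\text{for all }r>0.\tag{5}$$

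*Moreover, there is $\Phi_\mu\in[\Phi_-,\Phi_+]$ such that, as $r\to\infty$,*

$$\int_{|\theta|\le r}l\,d\mu\sim\Phi_\mu r,\qquad\frac{2\Phi_\mu-o(1)}{\lambda_+r}\le\mu(|\theta|>r)\le\frac{2\Phi_\mu+o(1)}{\lambda_-r}.\tag{6}$$

**Remark.** Part (a) shows that the limit is not deterministic. Suppose that $S_t$, for some $t>0$, were the push-forward by a map $\phi$. For large $L$, the uniform density on $\{|\theta|^2<2\rho kt,\ |\phi(\theta)|\le L\}$ would contradict (a). By (5), the long-run distance from the minimiser exceeds $\frac14\sqrt{\rho k/\operatorname{tr}H}$ at least half of the time, although the learning rate has been sent to zero.

*Proof (sketch).* The drift lowers $|\theta|^2$ at a rate of at least $2\rho k$, so jumps must occur. An entropy inequality bounds their average intensity from above. Each jump is orthogonal to the current position, which gives an exact identity for radial test functions. A Tauberian theorem then gives (6). The full proof is in Appendix B. ∎

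The damping condition in Theorem 3.1 has the optimal order.

**Theorem 3.3 (Damping threshold).** *There are $\alpha_0,C>0$, depending only on $H$, such that for all $\alpha\le\alpha_0$, $\eta>0$, $\theta_0$ and $n$,*

$$|\theta_n|\le\max\Big\{\sqrt2\,(1+\alpha\lambda_-/2)^{-n}|\theta_0|,\ \frac{C\alpha\gamma}{\sqrt\eta}\Big\}.$$

*In particular, $\limsup_n|\theta_n|\to0$ if $\alpha\to0$ and $\eta/\alpha^2\to\infty$.*

**Remark.** A single perturbation can move the iterate by order $\alpha\gamma/\sqrt\eta$, so the theorem says that these moves do not accumulate. The usual descent estimate for $|\theta|^2$ gives only the radius $\gamma\sqrt{\alpha/\eta}$. The proof, in Appendix C, uses a norm adapted to the walls.

In their experiments, Kim et al. replace additive damping by the inverse entries $1/(1+\eta'g_j^2)$, and report that this works better. It is (2) with damping $1/\eta'$ and radius $\gamma/\sqrt{\eta'}$. Theorem 3.3 then gives the radius $C\alpha\gamma$ for every $\eta'$. That parameterisation is therefore protected from the phenomenon described here.

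### 3.1 Illustration: Diagonal Hessians

When the walls are the coordinate hyperplanes, the dynamics reduce to a classical one-dimensional map, and no small-step limit is needed.

**Proposition 3.4.** *Let $H=\mathrm{Diag}(\lambda_1,\dots,\lambda_k)$ and $\eta=0$. Use any positive learning rates with $\sup_n\alpha_n\lambda_+<1$ and $\sum_n\alpha_n=\infty$. If $\theta_0$ has a density, then $\theta_n$ converges in total variation to $(\sqrt{\rho/\lambda_j}\,Z_j)_{j\le k}$, where the $Z_j$ are independent standard Cauchy variables. Every step preserves this law.*

*Proof.* Divide the $j$-th coordinate by $\sqrt{\rho/\lambda_j}$. It then evolves by the generalised Boole map

$$f(x)=ax-(1-a)/x,\qquad a=1-\alpha_n\lambda_j.$$

Index a Cauchy law by $z=\text{location}+i\cdot\text{scale}$. The map $f$ sends the law with index $z$ to the law with index $f(z)$ (Letac, 1977). This follows from Poisson's formula, since $e^{i\xi f}$ is bounded and analytic on the upper half-plane for $\xi\ge0$.

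In the variable $\zeta=(z-i)/(z+i)$, the map is $\zeta\mapsto\zeta(\zeta+\beta_n)/(1+\beta_n\zeta)$, with $\beta_n=2a-1$. Hence

$$|\zeta_{n+1}|\le|\zeta_n|\big(1-\tfrac12(1-|\beta_n|)(1-|\zeta_0|)\big),$$

and $\zeta_n\to0$. This proves the claim for products of Cauchy laws, and so for their mixtures. These mixtures are dense among densities, and push-forwards contract $\|\cdot\|_1$. ∎

No such schedule, even one that decays to zero, reduces the noise. The equilibrium loss is $\frac\rho2\sum_jZ_j^2$ whatever the curvature. For this law $\Phi_\mu=\frac1\pi\sum_j\sqrt{\rho\lambda_j}$. Thus the bound $\Phi_+$ is attained when $H=\lambda I$, and $\Phi_-$ is attained when $k=1$.

## 4. Related Work

The closest optimisation results are those of Bartlett et al. (2023) and Wen et al. (2023) for Euclidean SAM, and of Zhang et al. (2025) for preconditioned SAM. Zhang et al. cover Fisher SAM on general smooth losses, given a bounded inverse preconditioner and a shrinking radius. They point out that small gradient entries can spoil their bound. Our theorems determine what happens in that case on quadratics. Si and Yun (2023) and Adly and Le (2026) study error floors for Euclidean perturbations. Kunstner et al. (2019) discuss how inverting the empirical Fisher matrix distorts the scale of gradients.

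Deterministic gradient methods can behave randomly for other reasons. Kong and Tao (2020) use a multiscale loss with a large learning rate. Lim et al. (2022) obtain Lévy-driven limits by adding an external chaotic signal. Here the loss is a fixed quadratic, nothing is added, and the learning rate vanishes.

The one-dimensional ingredients are classical. Cauchy invariance is due to Pitman and Williams (1967) and Letac (1977); see also Umeno and Okubo (2016) and Chin et al. (2019). In one dimension, the operator $K_j$ in (7) generates Azéma's martingale (Émery, 1989), and the driftless scaling limit is implicit in the monotone central limit theorem (Muraki, 2001).

In higher dimensions, Aomoto and Forrester (2000) extend Boole's Jacobian identity to hyperplane arrangements, and Blackmore et al. (2013) study particular planar Boole maps. We know of no earlier scaling limit or tail law for non-orthogonal walls. The norm in Appendix C is in the spirit of the convex sets used by Dupuis and Ishii (1991) for the Skorokhod problem.

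## 5. Conclusion

On a quadratic, the gradient magnitude approximation turns weakly damped Fisher SAM into a heavy-tailed sampler, and damping of order larger than $\alpha^2$ turns it back into an optimiser. Our results concern full-batch updates on quadratic losses. For non-diagonal $H$, we have not proved that the long-run law $\mu$ is unique, and we take $\alpha\to0$ before $\tau\to\infty$. Uniqueness, the opposite order of limits, the critical window $\eta\asymp\alpha^2$ and minibatch noise remain open.

## A. Proof of Theorem 3.1

Assume $\alpha\lambda_+\le\frac12$. Let $\mathcal L$ and $\mathcal L_\eta$ be the push-forwards by the undamped and damped updates. Both contract $\|\cdot\|_1$.

Write $\hat p(\xi)=\int e^{-i\xi^\top\theta}p(\theta)\,d\theta$. Let $\mathcal B_R$ be the closed subspace of $L^1$ on which $\hat p$ vanishes for $|\xi|>R$. We use three standard facts for $p\in\mathcal B_R$:

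- Fourier inversion gives $\|p\|_\infty\le C_kR^k\|p\|_1$.
- Bernstein's inequality gives $\|\partial_\nu p\|_1\le R\|p\|_1$ for every unit vector $\nu$.
- The integral of $|p|$ over any hyperplane with unit normal $\nu$ is at most $\|\partial_\nu p\|_1$.

### A.1 The limit equation

Equation (4) means $\partial_tp=\nabla\cdot(H\theta\,p)+Kp$, where $K=\rho\sum_jK_j$ and

$$K_jp=\partial_{\nu_j}\Big[\frac{p-p\circ\Pi_j}{s_j}\Big]=\int_0^1z\,(\partial_{\nu_j}^2p)(\Pi_j\theta+zs_j\nu_j)\,dz.\tag{7}$$

Hence $\|Kp\|_1\le\rho kR^2\|p\|_1$ on $\mathcal B_R$. Let $\sigma_j\in\{\pm1\}$ be the sign of $\nu_j^\top\xi$. Take the Fourier transform of (7) and substitute $u=|\nu_j^\top\xi|(1/z-1)$. This gives

$$\widehat{Kp}(\xi)=-\rho\sum_j|\nu_j^\top\xi|\int_0^\infty\hat p(\xi+u\sigma_j\nu_j)\,du.\tag{8}$$

Since $|\xi+u\sigma_j\nu_j|\ge|\xi|$, the operator $K$ preserves $\mathcal B_R$.

The operators $U_tp=e^{t\operatorname{tr}H}p(e^{tH}\cdot)$ form a strongly continuous group of isometries of $L^1$, with $\widehat{U_tp}(\xi)=\hat p(e^{-tH}\xi)$. For $p_0\in\mathcal B_R$, Picard iteration therefore gives a unique $L^1$-continuous solution of

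$$p_t=U_tp_0+\int_0^tU_{t-u}Kp_u\,du,\qquad p_t\in\mathcal B_{Re^{\lambda_+t}}.\tag{9}$$

### A.2 One undamped step

For $v\ge0$, define a signed measure on $[0,\infty)$ by

$$\mathsf m_v=\delta_0-\kappa_v(u)\,du,\qquad\kappa_v(u)=\sum_{m\ge0}\frac{(-1)^mv^{m+1}u^m}{m!\,(m+1)!}.$$

**Lemma A.1.** *Let $p\in\mathcal B_R$ and $v_j=\alpha\rho|\nu_j^\top\xi|$. Then*

$$\widehat{\mathcal Lp}(\xi)=\int_{[0,\infty)^k}\hat p\Big(A\xi+\sum_ju_j\sigma_j\nu_j\Big)\prod_j\mathsf m_{v_j}(du_j).\tag{10}$$

*Consequently $\mathcal Lp\in\mathcal B_{R/(1-\alpha\lambda_+)}$.*

*Proof.* By (3),

$$e^{-i\xi^\top T\theta}=e^{-i(A\xi)^\top\theta}\prod_je^{-v_j/y_j},\qquad y_j=i\sigma_js_j.$$

For $\operatorname{Re}y>0$, termwise integration gives $e^{-v/y}=\int e^{-uy}\,\mathsf m_v(du)$, with absolute convergence. Replace each $y_j$ by $y_j+\varepsilon$, multiply by $p$ and integrate. Fubini's theorem gives the right side of (10) with an extra factor $e^{-\varepsilon\sum_ju_j}$.

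Now let $\varepsilon\downarrow0$. Dominated convergence applies on the left because $|e^{-v_j/(y_j+\varepsilon)}|\le1$. It applies on the right because the $\nu_j$ form a basis, so the integrand has compact support in $u$. This proves (10).

The argument $\zeta$ of $\hat p$ in (10) satisfies $\xi^\top\zeta\ge\xi^\top A\xi$. Hence $|\zeta|\ge(1-\alpha\lambda_+)|\xi|$, which gives the last claim. ∎

### A.3 The undamped limit

Fix a density $p_0\in\mathcal B_R$. Put $q_n=\mathcal L^np_0$ and $R'=Re^{2\lambda_+\tau}$. For $n\le\tau/\alpha$, Lemma A.1 gives $q_n\in\mathcal B_{R'}$, and $|\hat q_n|\le1$. All estimates below are uniform over these $n$ and over $|\xi|\le R'$.

In (10), the $u_j$ range over a fixed bounded set, on which $\kappa_{v_j}=v_j+O(\alpha^2)$. Therefore

$$\hat q_{n+1}(\xi)=\hat q_n(A\xi)+\alpha(\mathcal K_\alpha\hat q_n)(\xi)+O(\alpha^2),$$

where

$$(\mathcal K_\alpha f)(\xi)=-\rho\sum_j|\nu_j^\top\xi|\int_0^\infty f(A\xi+u\sigma_j\nu_j)\,du.$$

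Iterating,

$$\hat q_n(\xi)=\hat p_0(A^n\xi)+\alpha\sum_{i<n}(\mathcal K_\alpha\hat q_i)(A^{n-1-i}\xi)+O(\alpha).\tag{11}$$

The functions $\hat p_t(\xi)$ and $\widehat{Kp_t}(\xi)$ are uniformly continuous on $[0,\tau]\times\mathbb R^k$, and $\|A^m-e^{-m\alpha H}\|=O(\alpha)$ for $m\le\tau/\alpha$. Take the Fourier transform of (9), use (8), and replace the integral by a Riemann sum. This shows that the sequence $\hat p_{n\alpha}$ also satisfies (11), with error $o(1)$.

For $f$ supported in $|\xi|\le R'$, we have $|\mathcal K_\alpha f|\le2\rho kR'^2\|f\|_\infty$ on that ball. So $d_n=\|\hat q_n-\hat p_{n\alpha}\|_\infty$ satisfies $d_n\le o(1)+C\alpha\sum_{i<n}d_i$. Gronwall's inequality and Fourier inversion give

$$\Delta_\alpha:=\max_{n\le\tau/\alpha}\|q_n-p_{n\alpha}\|_\infty\to0.$$

In particular $p_t\ge0$. Also $\int p_t=1$, since (8) vanishes at $\xi=0$. Hence

$$\|q_n-p_{n\alpha}\|_1=2\int(p_{n\alpha}-q_n)_+\le2\int\min(p_{n\alpha},\Delta_\alpha).$$

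This tends to zero uniformly, because $\{p_t:t\le\tau\}$ is compact in $L^1$.

Band-limited densities are dense among densities, by convolution with a nonnegative band-limited Schwartz kernel. So the contractions $\mathcal L^{\lfloor t/\alpha\rfloor}$ converge strongly on all of $L^1$, locally uniformly in $t$. Call the limit $S_t$. Uniqueness in (9) gives the semigroup property. This proves the theorem for $\eta=0$.

### A.4 Small damping

**Lemma A.2.** *For $p\in\mathcal B_R$, we have $\|\mathcal L_\eta p-\mathcal Lp\|_1\le C\sqrt\eta\,\|p\|_1$, where $C$ depends only on $H,\gamma,R$.*

*Proof.* We work in the coordinates $g=H\theta$, and interpolate between the two updates. Each update is $g\mapsto\alpha H^2(\Gamma g-\epsilon)$, where

$$\Gamma=\alpha^{-1}H^{-2}A\succeq\lambda_+^{-1}I.$$

The invertible factor $\alpha H^2$ does not affect total variation, so we drop it.

Put $G=\mathrm{Diag}(g)$, $w_j=\eta/g_j^2$ and $\omega=\sum_jw_j$. By (2), $\epsilon=\rho G^{-1}(\mathbf 1+e)$, where

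$$1+e_j=\frac1{1+w_j}\Big(\frac1k\sum_i\frac1{1+w_i}\Big)^{-1/2}.$$

Take a smooth $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set $\tilde e=\chi(\omega/\omega_0)e$, with $\omega_0\le1$ to be chosen. Let $D_i=g_i\partial_{g_i}=-2w_i\partial_{w_i}$. Then $\tilde e$, $D_i\tilde e$ and $D_iD_j\tilde e$ are bounded by $C_k\omega\mathbf 1_{\omega\le\omega_0}$, with $C_k$ independent of $\omega_0$. Choose $\omega_0=\omega_0(k)$ so that the matrix $E_{ji}=\delta_{ij}\tilde e_j-D_i\tilde e_j$ has norm at most $\frac12$.

For $z\in[0,1]$, let

$$Y_z(g)=\Gamma g-\rho G^{-1}(\mathbf 1+z\tilde e).$$

Then $Y_0$ is the undamped map, and $Y_1$ agrees with the damped map on $\{\omega\le\omega_0/2\}$. With $Q=G\Gamma G/\rho\succeq0$, the Jacobian of $Y_z$ is $\rho G^{-1}(Q+I+zE)G^{-1}$.

The matrix $M=(Q+I+zE)^{-1}$ has norm at most $2$. Both $QM=I-(I+zE)M$ and $MQ$ have norm at most $4$. Put $u=M\tilde e$ and $V=-Gu$. The Jacobian of $Y_z$ maps $V$ to $\partial_zY_z$.

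We bound $V$ and its divergence uniformly in $\alpha$. First,

$$V^\top\Gamma V/\rho=u^\top Qu\le u^\top\tilde e\le2|\tilde e|^2,$$

so $|V|\le C\min(\omega,1)$. Second, $\nabla\cdot V=-\sum_i(u_i+D_iu_i)$. With $I_i$ the projection onto the $i$-th axis,

$$D_iu=M\big[D_i\tilde e-(I_iQ+QI_i+zD_iE)M\tilde e\big].$$

The bounds on $M$, $QM$ and $MQ$ give $|\nabla\cdot V|\le C\min(\omega,1)$.

The field $V$ is smooth and vanishes near the walls. For $f\in C_c^\infty$, integration by parts gives

$$\frac d{dz}\int f(Y_z)\,p=\int\nabla(f\circ Y_z)^\top V\,p=-\int f(Y_z)\,\nabla\cdot(pV).$$

There is no term at infinity, since $f(Y_z)pV$ and its divergence are integrable. Integrate over $z$, take the supremum over $|f|\le1$, and add twice the mass of $|p|$ on $\{\omega>\omega_0/2\}$. We obtain

$$\|\mathcal L_\eta p-\mathcal Lp\|_1\le C\sum_j\int\min(1,\eta/g_j^2)\,(|p|+|\nabla p|)\,dg.$$

The integral of $|p|+|\nabla p|$ over each hyperplane $\{g_j=s\}$ is at most $C\|p\|_1$. Since $\int\min(1,\eta/s^2)\,ds=4\sqrt\eta$, the lemma follows. ∎

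For a band-limited density $p_0$ and $n\le\tau/\alpha$, telescoping gives

$$\|\mathcal L_\eta^np_0-\mathcal L^np_0\|_1\le\sum_{i<n}\|(\mathcal L_\eta-\mathcal L)q_i\|_1\le C\tau\sqrt\eta/\alpha,$$

because every $q_i$ lies in $\mathcal B_{R'}$. This tends to zero when $\eta=o(\alpha^2)$. Approximation in $L^1$ extends the conclusion to every density. ∎

## B. Proof of Theorem 3.2

Call a density *regular* if it is band-limited and $\int\log(1+|\theta|^2)\,p_0<\infty$. Regular densities are dense. We first take $p_0$ regular, and pass to general $p_0$ using the contractivity of $S_t$.

Write $x=|\theta|^2$, let $\mathbb E_t$ denote integration against $p_t$, and put

$$m_j(t)=\int_{W_j}p_t,\qquad J_t(a)=\rho\sum_j\int_{W_j}p_t(y)\,e^{-a|y|^2}dy.$$

These are finite and continuous in $t$, and $J_t(a)$ is nonincreasing in $a\ge0$. By (9), $U_{-t}p_t$ is continuously differentiable in $L^1\cap L^\infty$, with derivative $U_{-t}Kp_t$. This justifies the time derivatives below.

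### B.1 A radial identity

Let $\psi$ be bounded and $C^1$, with $|\psi'(x)|\le C/(1+x)$. We have $\partial_{\nu_j}\psi(x)=2s_j\psi'(x)$. Integrating (7) by parts along lines parallel to $\nu_j$ gives $\int\psi\,K_jp=-2\int\psi'\cdot(p-p\circ\Pi_j)$. Therefore

$$\frac d{dt}\mathbb E_t\psi(x)=-2\,\mathbb E_t\big[(2l+\rho k)\psi'(x)\big]+2\rho\sum_j\int_{W_j}p_t(y)\int_{\mathbb R}\psi'(|y|^2+s^2)\,ds\,dy.\tag{12}$$

In particular,

$$\frac d{dt}\mathbb E_te^{-ax}=2a\,\mathbb E_t\big[(2l+\rho k)e^{-ax}\big]-2\sqrt{\pi a}\,J_t(a).\tag{13}$$

### B.2 Part (a)

Fix $\beta>0$. By (13), the derivative of $e^{-2\beta\rho ku}\,\mathbb E_ue^{-\beta x}$ in $u$ is at least $-2\sqrt{\pi\beta}\,J_u(\beta)$. Hence

$$2\sqrt{\pi\beta}\int_0^tJ_u(\beta)\,du\ge D:=\mathbb E_0e^{-\beta x}-e^{-2\beta\rho kt}.$$

Next let $0<a\le\beta$ and $a_u=ae^{-2\lambda_+(t-u)}$. Since $2l\le\lambda_+x$, (13) gives

$$\frac d{du}\mathbb E_ue^{-a_ux}\le2a\rho k-2\sqrt{\pi a}\,e^{-\lambda_+t}J_u(\beta).$$

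Combining the two estimates,

$$\mathbb E_t\big[1-e^{-ax}\big]\ge e^{-\lambda_+t}D\sqrt{a/\beta}-2a\rho kt.\tag{14}$$

Only bounded test functions appear, so (14) holds for every density $p_0$.

Under the hypothesis of (a), $D>0$ for large $\beta$. Suppose that $\mathbb E_t|\theta|<\infty$. Since $(1-e^{-ax})/\sqrt a\le|\theta|$, dominated convergence makes the left side of (14) $o(\sqrt a)$ as $a\to0$. This is a contradiction. ∎

### B.3 The average jump intensity

**Lemma B.1.** *For regular $p_0$, the average $\bar J_\tau=\frac1\tau\int_0^\tau J_t(0)\,dt$ satisfies $\limsup_{\tau\to\infty}\bar J_\tau\le\Phi_+$.*

*Proof.* Fix $c>0$ and put $\Lambda(t)=\mathbb E_t\log(x+c^2)$. Apply (12) to $\psi=\log(x+c^2)-\log(1+x/L^2)$ with $L>c$. Here $0\le\psi'\le1/(x+c^2)$. Letting $L\to\infty$, monotone convergence gives

$$\Lambda(\tau)+2\int_0^\tau\mathbb E_t\frac{2l+\rho k}{x+c^2}\,dt\le\Lambda(0)+\frac{2\pi}c\,\tau\bar J_\tau.\tag{15}$$

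We now estimate the entropy. For $0<\varepsilon\le1$, let $\varphi(p)=(p+\varepsilon)\log(p+\varepsilon)-\varepsilon\log\varepsilon$. Then

$$\frac d{dt}\int\varphi(p_t)=\operatorname{tr}H\int\big(p_t\varphi'(p_t)-\varphi(p_t)\big)+\int\varphi'(p_t)\,Kp_t.$$

The first term is at most $\operatorname{tr}H$, because $p\varphi'(p)-\varphi(p)=p-\varepsilon\log(1+p/\varepsilon)$.

For the second term, consider a line $y+s\nu_j$ with $y\in W_j$, and write $p^0=p(y)$. Direct differentiation gives

$$\varphi'(p)K_jp=\partial_s\frac{\varphi(p)-\varphi(p^0)}s-\frac{B_\varepsilon}{s^2},\qquad B_\varepsilon=(p^0+\varepsilon)\log\frac{p^0+\varepsilon}{p+\varepsilon}-p^0+p\ge0.$$

The derivative integrates to zero along the line. Also $p\log p\le\varphi(p)\le p\log(p+1)+p$. Fatou's lemma, as $\varepsilon\to0$, therefore gives

$$\int p_\tau\log p_\tau+\rho\int_0^\tau\sum_j\int\frac{B_0}{s_j^2}\,d\theta\,dt\le\tau\operatorname{tr}H+C.\tag{16}$$

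Apply the inequality $p^0\log(p^0/q)-p^0+q\ge0$ with $q=p\,(1+h^2s^2)$, where $h\ge0$. It gives

$$B_0\ge p^0\log(1+h^2s^2)-h^2s^2p.$$

Since $\int s^{-2}\log(1+h^2s^2)\,ds=2\pi h$, we get $\int B_0/s_j^2\,d\theta\ge2\pi hm_j-h^2$. The choice $h=\pi m_j$ gives the lower bound $\pi^2m_j^2$.

Finally, Gibbs' inequality against the density proportional to $(x+c^2)^{-k}$ gives $\int p_\tau\log p_\tau\ge-k\Lambda(\tau)-C$. Insert these two bounds in (16), and use (15) and the Cauchy–Schwarz inequality:

$$\frac{\pi^2\bar J_\tau^2}{\rho k}\le\frac{\pi^2\rho}\tau\int_0^\tau\sum_jm_j^2\,dt\le\operatorname{tr}H+\frac{2\pi k}c\,\bar J_\tau+\frac C\tau.$$

Here $C$ does not depend on $\tau$. Let $\tau\to\infty$ and then $c\to\infty$. ∎

### B.4 Part (b)

For a probability measure $\mu$, define

$$\Psi_\mu(a)=\sqrt{a/\pi}\int(2l+\rho k)\,e^{-ax}\,d\mu.$$

Averaging (13) over time gives $\Psi_{\bar p_\tau}(a)=\frac1\tau\int_0^\tau J_t(a)\,dt+O(1/(\tau\sqrt a))$. By Lemma B.1 and the monotonicity of $J_t$,

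$$\limsup_\tau\Psi_{\bar p_\tau}(a)\le\Phi_+,\qquad\limsup_\tau\big[\Psi_{\bar p_\tau}(a')-\Psi_{\bar p_\tau}(a)\big]\le0\quad(0<a<a').$$

In (15) we have $\Lambda(\tau)\ge\log c^2$, and the integrand is at least $\lambda_-/2$ on $\{|\theta|>c\}$. Hence

$$\limsup_\tau\int_{|\theta|>c}\bar p_\tau\le\frac{2\pi\Phi_+}{\lambda_-c}.$$

These three inequalities involve bounded test functions, and their right sides do not depend on $p_0$. They therefore hold for every density $p_0$. The third gives tightness. The first two show that, for any limit point $\mu$, the function $\Psi_\mu$ is nonincreasing and at most $\Phi_+$.

At $a=r^{-2}$, this gives $\rho k\,\mu(|\theta|\le r)\le e\sqrt\pi\,r\,\Phi_+$. Since $e/\sqrt\pi<2$, (5) follows.

Let $\Phi_\mu=\lim_{a\downarrow0}\Psi_\mu(a)\le\Phi_+$. With $c^2=\rho k/\lambda_-$,

$$\lambda_-\le\int\frac{2l+\rho k}{x+c^2}\,d\mu=\int_0^\infty\Psi_\mu(a)\sqrt{\pi/a}\;e^{-ac^2}da\le\frac{\pi\Phi_\mu}c.$$

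Thus $\Phi_\mu\ge\Phi_-$.

Karamata's theorem (Feller, 1971, §XIII.5) says that a positive measure on $[0,\infty)$ with Laplace transform $\sim La^{-1/2}$ as $a\to0$ gives $[0,x]$ mass $\sim2L\sqrt{x/\pi}$ as $x\to\infty$. Apply it to the image of $(2l+\rho k)\mu$ under $\theta\mapsto|\theta|^2$, for which $L=\sqrt\pi\,\Phi_\mu$. This gives $\int_{|\theta|\le r}2l\,d\mu\sim2\Phi_\mu r$. Integration by parts in $r$ then gives

$$\int_{|\theta|>r}\frac{2l}{|\theta|^2}\,d\mu\sim\frac{2\Phi_\mu}r.$$

The integrand lies in $[\lambda_-,\lambda_+]$, which proves (6). ∎

## C. Proof of Theorem 3.3

By (2), $\epsilon_j$ has the sign of $s_j$, and $|\epsilon_j|\le\gamma/\sqrt{g_j^2+\eta}$. So one step has the form

$$\theta^+=\theta-\alpha H\theta-\sum_jc_j\nu_j,\qquad c_js_j\ge0,\qquad|c_j|\le\Delta:=\alpha\lambda_+\gamma/\sqrt\eta.\tag{17}$$

**The norm.** For $I\subseteq\{1,\dots,k\}$, let $P_I$ be the orthogonal projection onto $\bigcap_{j\in I}W_j$, with $P_\emptyset$ the identity. The $\nu_j$ are linearly independent, so $\sigma=\min_{I,\,j\notin I}|P_I\nu_j|$ is positive. Choose $\kappa>0$ with

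$$\kappa\le\frac{\lambda_-}{4\lambda_+},\qquad\sigma^2(\kappa^{-2}-1)\ge18.$$

For $0\le m\le k$, put $\delta_m=\kappa^{k+1-m}$ and $w_m=1+\delta_m^2$. Define

$$\|\theta\|_*=\max_I\sqrt{w_{|I|}}\,|P_I\theta|.$$

Then $|\theta|\le\|\theta\|_*\le\sqrt2\,|\theta|$. Take $\alpha_0=\delta_0/(8\lambda_+)$.

Suppose that $\theta^+\ne0$. Let $I$ attain the maximum for $\theta^+$, and put $m=|I|$ and $y=P_I\theta^+$. Comparing $I$ with the empty set gives $|\theta^+-y|\le\delta_m|y|$. For $j\notin I$, we have

$$|P_{I\cup\{j\}}\theta^+|^2=|y|^2-\frac{(\nu_j^\top y)^2}{|P_I\nu_j|^2}.$$

Comparing $I$ with $I\cup\{j\}$ therefore gives

$$(\nu_j^\top y)^2\ge\sigma^2\Big(1-\frac{w_m}{w_{m+1}}\Big)|y|^2\ge9\delta_m^2|y|^2.\tag{18}$$

**Case 1: $|\theta-\theta^+|\le\delta_0|y|$.** Then $|\theta-y|\le2\delta_m|y|$. By (18), $s_j=\nu_j^\top\theta$ has the sign of $\nu_j^\top y$ for each $j\notin I$. For $j\in I$, we have $\nu_j^\top y=0$. Hence $\sum_jc_j\nu_j^\top y\ge0$. Also

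$$y^\top H\theta\ge(\lambda_--2\kappa\lambda_+)|y|^2\ge\tfrac12\lambda_-|y|^2.$$

Taking the inner product of (17) with $y$ gives $(1+\alpha\lambda_-/2)|y|^2\le y^\top\theta\le|y|\,|P_I\theta|$. Thus $\|\theta^+\|_*\le\|\theta\|_*/(1+\alpha\lambda_-/2)$.

**Case 2: $|\theta-\theta^+|>\delta_0|y|$.** By (17), $|\theta-\theta^+|\le\alpha\lambda_+(|\theta^+|+|\theta-\theta^+|)+k\Delta$. Since $\alpha\le\alpha_0$ and $|y|\ge|\theta^+|/\sqrt2$,

$$\frac{\delta_0}{\sqrt2}|\theta^+|<|\theta-\theta^+|\le\frac{\delta_0}4|\theta^+|+2k\Delta.$$

Hence $\|\theta^+\|_*\le7k\Delta/\delta_0$.

In both cases, and trivially when $\theta^+=0$,

$$\|\theta^+\|_*\le\max\Big\{\frac{\|\theta\|_*}{1+\alpha\lambda_-/2},\ \frac{7k\Delta}{\delta_0}\Big\}.$$

Induction on $n$ proves the theorem with $C=7k\lambda_+/\delta_0$. ∎
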